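# Dyadic Inference with Spatially Dependent Nodes: A Short Proof from One Variance Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the coverage theorem of Hounyo, Lin and Song (2026) for the max jackknife–subsampling (MJS) interval, together with the three limit and consistency theorems on which it rests. The main tool is a variance inequality for dyadic sums with arbitrary deterministic weights. It treats the kernel and jackknife variance estimators in one argument and also leads to the spatial central limit theorem. No fourth moments of sums, independent blocks, or uniform rates for deleted-sample estimators are needed. The proof works in every lattice dimension $\nu$ and relaxes the bandwidth condition from $L^{3\nu}/n\to0$ to $L^{\nu}/n\to0$.

## 1 Introduction

In a regression for trade or commuting flows, each observation belongs to a pair of locations. Two observations may be correlated because they share a location, or because their locations are close. Hounyo, Lin and Song (2026), henceforth HLS, develop inference for this setting. Least squares may converge at rate $\sqrt n$ or $n$, and at the faster rate its limit need not be Gaussian. Their main result, Theorem 4, states that the MJS interval is asymptotically exact in two Gaussian cases and has at least nominal coverage in a degenerate non-Gaussian case. Its proof uses their Theorems 1–3 and nine lemmas.

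This paper proves all four theorems from four short lemmas. No result of HLS and no limit theorem for dependent variables is assumed. There are three simplifications.

The first concerns the basic moment bound. HLS bound the sum of all absolute covariances between degenerate score components, and separately bound node-level sums and several fourth moments. We bound each *row* of the covariance matrix, by showing that covariances decay in the Hausdorff distance between dyads. This gives a variance inequality that adapts to any choice of weights (Lemma 1).

The second concerns variance estimation. HLS analyze each estimator in each regime separately, and control the jackknife through uniform convergence rates for all deleted-sample estimators. We prove consistency once, for a general weight matrix. The kernel estimator is a special case. The jackknife reduces to another special case by the normal equations and one use of Cauchy–Schwarz. The weaker bandwidth condition comes with no further work.

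The third concerns asymptotic normality. In Stein's method, the one term that requires work is itself a spatial HAC estimator. Its consistency is needed anyway, so the central limit theorem follows in a few lines.

The argument builds on several earlier ideas. The decoupling bound in Lemma 2(i), and the device of isolating one argument of a degenerate kernel, are due to Yoshihara (1976); see also Dehling and Wendler (2010). Lemma 1 is a weighted spatial refinement of his variance estimate. Hsing and Wu (2004) view sample covariances as weighted $U$-statistics, and Atchadé and Cattaneo (2014) treat lag-window estimators and $U$-statistics together as quadratic forms. The method of Lemma 4 is that of Stein (1972), Tikhomirov (1980) and Bolthausen (1982). The subsampling argument is that of Politis and Romano (1994).

Several steps are kept from HLS: the score decomposition, the transfer of moments to independent nodes, the conditional treatment of dyad shocks, and the truncation of the interaction series. Weight-matrix representations of robust variances are standard; see, for example, Ding et al. (2026). So are exact deletion identities, which Harrison and Jacho-Chávez (2026) use for a dyadic jackknife when disjoint dyads are independent. Jochmans (2026) studies dyadic means with serially dependent nodes. We know of no proof of the MJS theorem other than that of HLS.

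Section 2 sets out the model and Section 3 the procedures. Section 4 states the results and Section 5 concludes. Appendix A proves the theorems, and Appendix B proves the lemmas. Assumptions and theorems are numbered as in HLS.

## 2 Dyadic Model and Score Decomposition

### 2.1 Model and spatial dependence

Fix $\nu\ge1$. The nodes are the $n$ sites of $\Lambda_n=\prod_{k=1}^\nu\{1,\dots,N_{k,n}\}$, a rectangle whose sides diverge with bounded ratios. Distances $|i-j|$ are Euclidean. The letters $e,f$ denote dyads, that is, unordered pairs of distinct nodes. All $M_n=n(n-1)/2$ dyads are observed, and
$$y_e=x_e^\top\beta+u_e,\qquad x_e\in\mathbb R^K,$$
with $K$ fixed. Let $X$ be the regressor matrix and $\hat\beta$ the OLS estimator. Singular Gram matrices are inverted in the Moore–Penrose sense. The target is $a^\top\beta$ for a fixed $a\ne0$. Write $s_e=x_eu_e$ and $\hat s_e=x_e(y_e-x_e^\top\hat\beta)$.

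A *kernel* is a measurable function $v(z,z',\varepsilon)$ that is symmetric in $(z,z')$. Given node variables $Z_i$ and dyad shocks $\varepsilon_e$, put $v_e=v(Z_i,Z_j,\varepsilon_e)$ for $e=\{i,j\}$. For a function $g$ of one node, put $g_i=g(Z_i)$.

**Assumption 1 (Representation).** *The array $(x_e,u_e)$ is generated by a fixed kernel. The shocks $\varepsilon_e$ are i.i.d. and independent of the field $(Z_i)_{i\in\mathbb Z^\nu}$.*

**Assumption 2 (Mixing).** *The field is strictly stationary. For some $\lambda>1$ and $\mathfrak d>8\nu\lambda/(\lambda-1)$, and all finite nonempty disjoint $A,B\subset\mathbb Z^\nu$,*
$$\beta(Z_A,Z_B)\le C|A||B|\{1+\operatorname{dist}(A,B)\}^{-\mathfrak d}.$$

Here $Z_A=(Z_i)_{i\in A}$. The absolute-regularity coefficient $\beta(Z_A,Z_B)$ is the total variation distance between the joint law of $(Z_A,Z_B)$ and the product of its two marginals. Let $F$ be the law of $Z_i$, and set
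$$\tau=\mathfrak d(1-1/\lambda)>8\nu .$$

### 2.2 Score decomposition

Let $\mathcal K_p$ be the class of real kernels with $\sup_eE|v_e|^p<\infty$, the supremum being over all dyads and all $n$. Vector and matrix kernels are treated entrywise. Let $E_\perp$ denote expectation when the two node arguments are independent draws from $F$, with an independent shock.

The *node projection* of $v$ is $g(z)=E_\perp[v\mid z]-E_\perp v$, where the conditioning fixes one node argument. A kernel $\eta$ is *canonical* if $E_\perp[\eta\mid z]=0$ for $F$-almost every $z$. The Hoeffding decomposition is
$$v_e=E_\perp v+g_i+g_j+\eta_e,\qquad \eta\text{ canonical}.\tag{1}$$
For $v\in\mathcal K_p$ with $p\ge\lambda$, Lemma 2(ii) shows that $g\in L^p(F)$, that $\eta\in\mathcal K_p$, and that $Ev_e\to E_\perp v$ as $|i-j|\to\infty$.

**Assumption 3 (Moments).** *We have $x,u\in\mathcal K_{8\lambda}$, $Es_e=0$ for every $e$, and $Q=E_\perp[xx^\top]>0$.*

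It follows that $s,xx^\top\in\mathcal K_{4\lambda}$ and $E_\perp s=0$. With $\gamma$ the node projection of $s$, write
$$s_e=\gamma_i+\gamma_j+\eta_e,\qquad \eta_e=\xi_e+\zeta_e,\qquad \zeta_e=s_e-E[s_e\mid Z_i,Z_j].\tag{2}$$
Here $\eta$ is canonical and $E\eta_e=0$ for every $e$. The interaction $\xi_e$ depends only on $(Z_i,Z_j)$. Given the whole field, the $\zeta_e$ are independent and centered. Define
$$\Omega_\gamma=\sum_{h\in\mathbb Z^\nu}E[\gamma_0\gamma_h^\top],\qquad \Omega_\zeta=2E_\perp[\zeta\zeta^\top],$$
$$V_\gamma=4Q^{-1}\Omega_\gamma Q^{-1},\qquad V_\zeta=Q^{-1}\Omega_\zeta Q^{-1}.$$

## 3 Variance Estimators and the MJS Interval

The procedures in this section are those of HLS. For a symmetric array $w=(w_{ef})$, let
$$\hat V(w)=(X^\top X)^{-1}\Big(\sum_{e,f}w_{ef}\,\hat s_e\hat s_f^\top\Big)(X^\top X)^{-1}.$$

### 3.1 Kernel estimator

Let $L$ be a deterministic bandwidth, and let $\Delta(e,f)=\min_{i\in e,\,j\in f}|i-j|$. With the nonincreasing function $\omega(t)=(1-t)_+^4(4t+1)$ on $t\ge0$, the DN-Dyadic estimator is
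$$\hat V_{\rm DN}=\hat V(w^{\rm DN}),\qquad w^{\rm DN}_{ef}=\omega\{\Delta(e,f)/L\}.$$

### 3.2 Spatial block jackknife

For each node $\ell$, let $B_\ell=\{i\in\Lambda_n:|i-\ell|\le L\}$ and $m_\ell=|B_\ell|$. Let $\mathcal A_\ell$ be the set of dyads that meet $B_\ell$, and let $\tilde\beta_\ell$ be OLS with these dyads deleted. Put
$$w^0_{ef}=\sum_\ell m_\ell^{-1}\mathbf 1\{e,f\in\mathcal A_\ell\}.$$
The corrected jackknife is $\hat V_{\rm JK}=\hat V_0-\hat V_I$, where
$$\hat V_0=\sum_\ell m_\ell^{-1}(\tilde\beta_\ell-\hat\beta)(\tilde\beta_\ell-\hat\beta)^\top,$$
$$\hat V_I=(X^\top X)^{-1}\Big\{\sum_e(w^0_{ee}-1)\hat s_e\hat s_e^\top\Big\}(X^\top X)^{-1}.$$

### 3.3 Subsampling and the MJS interval

Take integers $q\to\infty$ with $q^\nu/n\to0$. The rectangle contains $N_q\sim n$ lattice cubes of side $q$. Let $\hat\beta_{\ell,q}$ be OLS on the dyads inside cube $\ell$. For $0<\alpha<1$, let $\hat c$ be the empirical $(1-\alpha)$ quantile of the $N_q$ values $q^\nu|a^\top(\hat\beta_{\ell,q}-\hat\beta)|$. The MJS interval $C_{n,\alpha}$ has center $a^\top\hat\beta$ and half-width
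$$r_{n,\alpha}=\max\Big\{z_{1-\alpha/2}\sqrt{(a^\top\hat V_{\rm JK}a)_+},\ \hat c/n\Big\},$$
where $z_p$ is the standard normal $p$ quantile.

## 4 Asymptotic Validity

Assumptions 1–3 are maintained from here on. Constants $C$ may depend on the model and the kernels involved, but not on $n$, $L$, $q$ or the coefficients of a sum.

### 4.1 The variance inequality

**Lemma 1 (Weighted sums).** *Let $c_i$ and $c_e$ be deterministic real coefficients.*

*(i) For $g\in L^{2\lambda}(F)$, with $C$ independent of $g$,*
$$\sum_h|\operatorname{Cov}(g_0,g_h)|\le C\|g\|_{2\lambda}^2,\qquad \operatorname{Var}\Big(\sum_ic_ig_i\Big)\le C\|g\|_{2\lambda}^2\sum_ic_i^2 .$$

*(ii) For $v\in\mathcal K_{2\lambda}$,*
$$\operatorname{Var}\Big(\sum_ec_ev_e\Big)\le C\sum_ec_e^2+C\sum_i\Big(\sum_{e\ni i}c_e\Big)^2.\tag{3}$$
*If $v$ is canonical, the second term can be dropped.*

*(iii) For $v\in\mathcal K_{2\lambda}$, $M_n^{-1}\sum_ev_e\to^PE_\perp v$.*

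Up to a constant, (3) is the bound that would hold with independent nodes.

### 4.2 Gaussian limits and inference

**Assumption 4 (Gaussian cases).** *Either (i) $\Omega_\gamma>0$, or (ii) $\gamma_i=0$ and $\xi_e=0$ almost surely for all $i,e$, and $\Omega_\zeta>0$.*

Set $(\rho_n,V)=(\sqrt n,V_\gamma)$ in case (i) and $(\rho_n,V)=(n,V_\zeta)$ in case (ii).

**Theorem 1 (Gaussian limits).** *Under Assumption 4, $\rho_n(\hat\beta-\beta)\Rightarrow N(0,V)$.*

**Assumption 5 (Bandwidth).** *$L\to\infty$ and $L^\nu/n\to0$.*

**Theorem 2 (Variance estimation).** *Under Assumptions 4 and 5, both $\hat V=\hat V_{\rm DN}$ and $\hat V=\hat V_{\rm JK}$ satisfy $\rho_n^2\hat V\to^PV$. Hence $\hat V>0$ with probability tending to one, and*
$$a^\top(\hat\beta-\beta)\big/\sqrt{a^\top\hat Va}\Rightarrow N(0,1).$$

### 4.3 Non-Gaussian limits and coverage

**Assumption 6 (Degeneracy).** *We have $\gamma_i=0$ almost surely. There are centered functions $\phi_k$ with $\sup_k\|\phi_k\|_{4\lambda}<\infty$, and vectors $b_{kl}=b_{lk}\in\mathbb R^K$ with $\sum_{k,l}\|b_{kl}\|<\infty$, such that for every dyad $e=\{i,j\}$,*
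$$\xi_e=\sum_{k,l\ge1}b_{kl}\,\phi_k(Z_i)\phi_l(Z_j)\quad\text{in }L^2.$$

Let $(G_k)$ be a centered Gaussian sequence with $EG_kG_l=\sum_hE[\phi_k(Z_0)\phi_l(Z_h)]$, and define
$$\mathcal Q(G)=\sum_{k,l}b_{kl}\{G_kG_l-E[\phi_k(Z_0)\phi_l(Z_0)]\}.$$
The $G_k$ have bounded variances by Lemma 1(i), so the series converges absolutely in $L^2$. Let $\mathcal E\sim N(0,\Omega_\zeta)$ be independent of $G$. Covariance matrices may be singular.

**Theorem 3 (Degenerate limit).** *Under Assumption 6,*
$$n(\hat\beta-\beta)\Rightarrow Q^{-1}\{\mathcal Q(G)+\mathcal E\}.$$
*The cube errors $q^\nu(\hat\beta_{\ell,q}-\beta)$ have the same limit.*

**Theorem 4 (Coverage of the MJS interval).**

*(i) Under Assumptions 4 and 5, $P\{a^\top\beta\in C_{n,\alpha}\}\to1-\alpha$.*

*(ii) Under Assumption 6, let $W=a^\top Q^{-1}\{\mathcal Q(G)+\mathcal E\}$. If the distribution function of $|W|$ is continuous and strictly increasing at its $(1-\alpha)$ quantile $c^*\in(0,\infty)$, then*
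$$P\{n|a^\top(\hat\beta-\beta)|\le\hat c\}\to1-\alpha,\qquad \liminf_nP\{a^\top\beta\in C_{n,\alpha}\}\ge1-\alpha .$$

Each assumption above is implied by its counterpart in HLS. They also require $\nu\le2$, $L^{3\nu}/n\to0$, slightly higher moments, and convergence of the interaction series under $E_\perp$. Theorems 1–4 therefore contain theirs.

## 5 Conclusion

The coverage of the MJS interval, and the limit theory behind it, follow from one variance inequality for weighted dyadic sums together with elementary arguments. For variance estimation, it is enough that the neighborhoods grow while holding a vanishing fraction of the nodes. As in HLS, the results are pointwise in the data-generating process. Their separate fixed-effect extensions are not treated here.

## Appendix A. Proofs of the Main Theorems

Lemma 1(iii) gives $Q_n=X^\top X/M_n\to^PQ$. We work on the event that $Q_n$ is invertible, whose probability tends to one. By (2),
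$$\hat\beta-\beta=Q_n^{-1}\Big\{\frac2n\sum_i\gamma_i+\frac1{M_n}\sum_e\eta_e\Big\}.\tag{4}$$
By stationarity, every $\hat\beta_{\ell,q}$ has the law of the full-sample estimator on $\{1,\dots,q\}^\nu$. These cubes are themselves an admissible sequence of rectangles. Each limit law for $\hat\beta$ therefore holds for $\hat\beta_{\ell,q}$, with $q^\nu$ in place of $n$.

### A.1 Proof of Theorem 1

The $\eta_e$ are canonical and centered, so $\sum_e\eta_e=O_p(n)$ by Lemma 1(ii). Case (i) follows from (4) and the central limit theorem in Lemma 4. Case (ii) is Theorem 3 with all $b_{kl}=0$; that theorem is proved in Section A.3 from the lemmas alone. ∎

### A.2 Proof of Theorem 2

For a deterministic symmetric array $w$, put
$$\kappa_{ij}=n^{-2}\sum_{e\ni i}\sum_{f\ni j}w_{ef},$$
which is zero if $j\notin\Lambda_n$. Steps 1–3 prove that $\rho_n^2\hat V(w)\to^PV$ whenever
$$w_{ee}=1,\qquad 0\le w_{ef}\le C\,\mathbf 1\{\Delta(e,f)\le2L\},\tag{5}$$
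$$n^{-1}\sum_i\kappa_{i,i+h}\to1\quad\text{for each fixed }h\in\mathbb Z^\nu.\tag{6}$$
Steps 4 and 5 apply this to the two estimators.

*Step 1: Bound the bilinear form.* For $v,v'\in\mathcal K_{2\lambda}$, write $\langle v,v'\rangle=\sum_{e,f}w_{ef}v_ev'_f$. By Cauchy–Schwarz,
$$E|\langle v,v'\rangle|\le Cn^2\max_e\Big\|\sum_fw_{ef}v'_f\Big\|_2 .$$
Fix $e$. By (5), the coefficients $c_f=w_{ef}$ are bounded, and at most $CnL^\nu$ of them are nonzero. Their node totals $\sum_{f\ni i}c_f$ are at most $Cn$ and sum to at most $CnL^\nu$. The two terms in (3) are thus at most $CnL^\nu$ and $Cn^2L^\nu$. Since $L^\nu=o(n)$,
$$\langle v,v'\rangle=\begin{cases}o_p(n^4)&\text{always},\\ o_p(n^{7/2})&\text{if }Ev'_f=0\text{ for all }f,\\ o_p(n^3)&\text{if, in addition, }v'\text{ is canonical}.\end{cases}\tag{7}$$
The first line uses the triangle inequality, and the other two use Lemma 1(ii).

*Step 2: Replace the estimated scores.* By polarization, it suffices to study $t^\top(\sum w_{ef}\hat s_e\hat s_f^\top)t$ for a fixed $t\in\mathbb R^K$. In Steps 2 and 3, the symbols $s,\hat s,\gamma,\eta,\zeta$ stand for their inner products with $t$.

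Let $\delta=\hat\beta-\beta$, which is $O_p(\rho_n^{-1})$ by Theorem 1, and let $H^k_e=(t^\top x_e)x_{e,k}$. Then $\hat s=s-\sum_k\delta_kH^k$, so
$$\langle\hat s,\hat s\rangle-\langle s,s\rangle=-2\sum_k\delta_k\langle H^k,s\rangle+\sum_{k,l}\delta_k\delta_l\langle H^k,H^l\rangle .$$
By (7), this is $o_p(n^3)$ in case (i). In case (ii), $s$ is canonical and the difference is $o_p(n^2)$.

*Step 3: Find the limit.* In case (i), write $s=\Gamma+\eta$ with $\Gamma_e=\gamma_i+\gamma_j$. By (7),
$$\langle s,s\rangle=\langle\Gamma,\Gamma\rangle+\langle s+\Gamma,\eta\rangle=n^2\sum_{i,j}\kappa_{ij}\gamma_i\gamma_j+o_p(n^3).$$
Condition (5) gives $0\le\kappa_{ij}\le C$ and
$$\sum_{i,j}\kappa_{ij}=4n^{-2}\sum_{e,f}w_{ef}\le CnL^\nu=o(n^2).$$
Together with (6), these are the hypotheses of Lemma 3. Hence $n^{-3}\langle s,s\rangle\to^Pt^\top\Omega_\gamma t$.

In case (ii),
$$\langle s,s\rangle=\sum_e\zeta_e^2+\sum_{e\ne f}w_{ef}\zeta_e\zeta_f .$$
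The products $\zeta_e\zeta_f$, indexed by unordered pairs of distinct dyads, are orthogonal by conditional independence and centering. The second sum therefore has second moment at most $C\sum w_{ef}^2\le Cn^3L^\nu=o(n^4)$. Lemma 1(iii), applied to the first sum, gives $n^{-2}\langle s,s\rangle\to^Pt^\top\Omega_\zeta t/4$.

Since $n^2(X^\top X)^{-1}\to^P2Q^{-1}$, we obtain $\rho_n^2\hat V(w)\to^PV$ in both cases.

*Step 4: Check the weights.* The array $w^{\rm DN}$ satisfies (5). It satisfies (6) because $\omega(|h|/L)\le w^{\rm DN}_{ef}\le1$ whenever $i\in e$ and $i+h\in f$. This proves the claim for $\hat V_{\rm DN}$.

For the jackknife, let $w$ be $w^0$ with its diagonal replaced by ones, so that
$$\hat V(w)=\hat V(w^0)-\hat V_I.\tag{8}$$
As $L$ is of smaller order than the sides of $\Lambda_n$, we have $m_\ell\asymp L^\nu$ uniformly. A dyad lies in at most $CL^\nu$ of the sets $\mathcal A_\ell$, and two dyads in the same set have $\Delta\le2L$. This gives (5).

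The number of dyads in $\mathcal A_\ell$ that contain $i$ is $n-1$ if $i\in B_\ell$, and $m_\ell$ otherwise. Changing the diagonal alters $\kappa_{ij}$ by $O(1/n)$. Thus, uniformly in $i,j\in\Lambda_n$,
$$\begin{aligned}\kappa_{ij}&=\sum_\ell m_\ell^{-1}\big[\mathbf 1\{i\in B_\ell\}+O(L^\nu/n)\big]\big[\mathbf 1\{j\in B_\ell\}+O(L^\nu/n)\big]+O(1/n)\\&=\sum_{\ell\in B_i\cap B_j}m_\ell^{-1}+O(L^\nu/n).\end{aligned}$$
Let $N(r)$ be the number of points in a full lattice ball of radius $r$. Suppose $i$ is farther than $2L$ from the boundary, as all but $o(n)$ nodes are. Then $m_\ell=N(L)$ for every $\ell\in B_i$. For $j=i+h$, the last sum lies between $N(L-|h|)/N(L)$ and $1$, and so tends to one. This gives (6).

*Step 5: Reduce the jackknife to $\hat V(w)$.* Put
$$R_\ell=(X^\top X)^{-1}\sum_{e\in\mathcal A_\ell}x_ex_e^\top,\qquad d_\ell=(X^\top X)^{-1}\sum_{e\in\mathcal A_\ell}\hat s_e .$$
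Since $|\mathcal A_\ell|\le CnL^\nu$, Cauchy–Schwarz gives
$$\max_\ell\|R_\ell\|\le O_p(n^{-2})\,(nL^\nu)^{1/2}\Big(\sum_e\|x_e\|^4\Big)^{1/2}=O_p\big(\sqrt{L^\nu/n}\big)=o_p(1).$$
So all deleted Gram matrices are invertible with probability tending to one. On that event, the normal equations and $\sum_e\hat s_e=0$ give
$$\hat\beta-\tilde\beta_\ell=(I-R_\ell)^{-1}d_\ell .$$
Also $\sum_\ell m_\ell^{-1}d_\ell d_\ell^\top=\hat V(w^0)$. Hence, by (8),
$$\|\hat V_{\rm JK}-\hat V(w)\|=\|\hat V_0-\hat V(w^0)\|\le o_p(1)\sum_\ell m_\ell^{-1}\|d_\ell\|^2=o_p(1)\operatorname{tr}\{\hat V(w)+\hat V_I\}.$$
We have shown that $\hat V(w)=O_p(\rho_n^{-2})$. Moreover, $\hat V_I=O_p(n^{-2})$, because $w^0_{ee}\le C$ and
$$\sum_e\|\hat s_e\|^2\le2\sum_e\|s_e\|^2+2\|\delta\|^2\sum_e\|x_e\|^4=O_p(n^2).$$
Thus $\hat V_{\rm JK}=\hat V(w)+o_p(\rho_n^{-2})$. The remaining claims follow from $V>0$, Theorem 1 and Slutsky's theorem. ∎

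### A.3 Proof of Theorem 3

By (4), $n(\hat\beta-\beta)=Q_n^{-1}(U_n+T_n)$, where
$$U_n=\frac n{M_n}\sum_e\xi_e,\qquad T_n=\frac n{M_n}\sum_e\zeta_e .$$

*Step 1: The interaction.* Let $S_k=n^{-1/2}\sum_i\phi_k(Z_i)$. Symmetry of the coefficients gives
$$U_n=\frac n{n-1}\sum_{k,l}b_{kl}\Big\{S_kS_l-\frac1n\sum_i\phi_k(Z_i)\phi_l(Z_i)\Big\}.$$
By Lemmas 4 and 1(i), the part with $k,l\le r$ converges in law to the corresponding part of $\mathcal Q(G)$. By Lemma 1(i), the terms in braces are bounded in $L^1$ uniformly in $k,l,n$.

The remainders of both series thus have $L^1$ norm at most $C\sum_{\max(k,l)>r}\|b_{kl}\|$. Dropping a remainder changes the characteristic function at $t$ by at most $\|t\|$ times this bound. Letting $n\to\infty$ and then $r\to\infty$ gives $U_n\Rightarrow\mathcal Q(G)$.

*Step 2: The dyad shocks.* Write $\iota=\sqrt{-1}$. For independent centered $Y_e$ with total variance $\sigma^2$, a Taylor expansion of each factor gives Lyapunov's bound
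$$\big|Ee^{\iota\sum_eY_e}-e^{-\sigma^2/2}\big|\le\sum_eE|Y_e|^3 .$$
Apply it conditionally on the field $Z$, with $Y_e=(n/M_n)t^\top\zeta_e$. The right side has expectation $O(1/n)$. By Lemma 1(iii),
$$\sigma^2=\frac{n^2}{M_n^2}\sum_eE[(t^\top\zeta_e)^2\mid Z_i,Z_j]\to^Pt^\top\Omega_\zeta t .$$
Hence $E[e^{\iota t^\top T_n}\mid Z]\to e^{-t^\top\Omega_\zeta t/2}$ in $L^1$. As $U_n$ is a function of $Z$,
$$Ee^{\iota t^\top(U_n+T_n)}=e^{-t^\top\Omega_\zeta t/2}\,Ee^{\iota t^\top U_n}+o(1).$$
Thus $U_n+T_n\Rightarrow\mathcal Q(G)+\mathcal E$, with independent summands. Slutsky's theorem and the remark after (4) complete the proof. ∎

### A.4 Proof of Theorem 4

In part (ii), set $\rho_n=n$. In part (i), let $W\sim N(0,a^\top Va)$ and $c^*=z_{1-\alpha/2}\sqrt{a^\top Va}$. In every case, $\rho_na^\top(\hat\beta-\beta)\Rightarrow W$, and the distribution function of $|W|$ is continuous and strictly increasing at its $(1-\alpha)$ quantile $c^*$.

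*Step 1: The subsampling quantile.* The variables $Y_\ell=\rho_{q^\nu}|a^\top(\hat\beta_{\ell,q}-\beta)|$ have a common law, which converges to that of $|W|$. Disjoint cubes use disjoint sets of shocks. For two cubes at distance at least $q$, Lemma 2(i) therefore bounds the covariance of the indicators $\mathbf 1\{Y_\ell\le t\}$ by $Cq^{2\nu-\tau}$. At most $Cq^\nu$ cubes lie within distance $q$ of a given one. Hence
$$\operatorname{Var}\Big(N_q^{-1}\sum_\ell\mathbf 1\{Y_\ell\le t\}\Big)\le Cq^\nu/N_q+Cq^{2\nu-\tau}\to0 .$$
So the empirical distribution function of the $Y_\ell$ converges in probability to that of $|W|$ at every continuity point. Taking such points on either side of $c^*$ shows that the empirical $(1-\alpha)$ quantile converges in probability to $c^*$.

Replacing $\beta$ by $\hat\beta$ moves every $Y_\ell$, and hence the quantile, by at most $\rho_{q^\nu}|a^\top(\hat\beta-\beta)|=o_p(1)$. Therefore $\rho_{q^\nu}\hat c/q^\nu\to^Pc^*$, that is,
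$$\rho_n\frac{\hat c}n=\begin{cases}c^*+o_p(1)&\text{if }\rho_n=n,\\ (q^\nu/n)^{1/2}\{c^*+o_p(1)\}=o_p(1)&\text{if }\rho_n=\sqrt n.\end{cases}\tag{9}$$

*Step 2: Coverage.* In part (ii), (9) and Slutsky's theorem give the first claim. The second follows from $r_{n,\alpha}\ge\hat c/n$.

In part (i), Theorem 2 shows that $\rho_n$ times the jackknife half-width converges in probability to $c^*$. By (9), $\rho_nr_{n,\alpha}\to^Pc^*$ at either rate. The coverage probability thus tends to $P(|W|\le c^*)=1-\alpha$. ∎

## Appendix B. Technical Lemmas

This appendix uses only Assumptions 1 and 2.

### B.1 Decoupling

**Lemma 2 (Decoupling).**

*(i) Let $A,B$ be finite nonempty disjoint sets of sites. Let $E^*$ denote expectation when $Z_A$, $Z_B$ and the array of shocks are independent, each keeping its own law. If a function $Y$ of these variables has $L^\lambda$ norm at most $M$ under both $E$ and $E^*$, then*
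$$|EY-E^*Y|\le CM|A||B|\{1+\operatorname{dist}(A,B)\}^{-\tau}.$$

*(ii) Let $v\in\mathcal K_p$ with $p\ge\lambda$. Then $E_\perp|v|^p<\infty$, and $Ev_e\to E_\perp v$ as $|i-j|\to\infty$. In (1), $g\in L^p(F)$ and $\eta\in\mathcal K_p$.*

*Proof.* (i) Let $P$ and $P^*$ be the two laws. The measure $|P-P^*|$ has mass $2\beta(Z_A,Z_B)$ and is dominated by $P+P^*$. By Hölder's inequality,
$$|EY-E^*Y|\le\int|Y|\,d|P-P^*|\le2M\,\beta(Z_A,Z_B)^{1-1/\lambda}.$$
Now use Assumption 2.

(ii) Apply (i) to $\min(|v_e|^p,T)$ with $A=\{i\}$ and $B=\{j\}$. Letting $|i-j|\to\infty$ and then $T\to\infty$ gives $E_\perp|v|^p\le\sup_eE|v_e|^p$. Part (i) now applies to $v_e$ itself and gives the convergence of the means. The claims about $g$ and $\eta$ follow from Jensen's and Minkowski's inequalities. ∎

### B.2 Proof of Lemma 1

For any finite square-integrable family $(Y_r)$, the inequality $2|c_rc_{r'}|\le c_r^2+c_{r'}^2$ gives
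$$\operatorname{Var}\Big(\sum_rc_rY_r\Big)\le\Big(\max_r\sum_{r'}|\operatorname{Cov}(Y_r,Y_{r'})|\Big)\sum_rc_r^2.\tag{10}$$

*(i) Node sums.* Lemma 2(i) and Cauchy–Schwarz give $|\operatorname{Cov}(g_0,g_h)|\le C\|g\|_{2\lambda}^2(1+|h|)^{-\tau}$. This is summable in $h$, so (10) applies.

*(ii) Dyad sums.* In (1), the node terms contribute $\sum_i(\sum_{e\ni i}c_e)g_i$ to the weighted sum. This is covered by (i), and it vanishes if $v$ is canonical. By (10), it remains to prove
$$\sup_e\sum_f|\operatorname{Cov}(\eta_e,\eta_f)|\le C.\tag{11}$$

Let $D=D(e,f)$ be the Hausdorff distance, that is, the largest distance from an endpoint of either dyad to the other dyad. We claim that
$$|\operatorname{Cov}(\eta_e,\eta_f)|\le C(1+D)^{-\tau}.\tag{12}$$
This is clear for $e=f$. Otherwise $D>0$, and by symmetry we may take $f=\{k,l\}$ with $\operatorname{dist}(k,e)=D$. Put $Y=(\eta_e-E\eta_e)\eta_f$, so that $EY$ is the covariance. There are two cases.

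- If $\operatorname{dist}(l,e)\ge D/2$, take $A=e$ and $B=f$. The two factors of $Y$ are independent under $E^*$, so $E^*Y=0$.
- If $\operatorname{dist}(l,e)<D/2$, then $|k-l|>D/2$. Take $A=\{k\}$ and $B=e\cup\{l\}$. Under $E^*$, the pair $(Z_k,\varepsilon_f)$ is independent of $(Z_B,\varepsilon_e)$. Integrating it out gives $E^*Y=0$, because $\eta$ is canonical.

In both cases $\operatorname{dist}(A,B)\ge D/2$. Under $E^*$, each of $\eta_e$ and $\eta_f$ has either its actual law or its law under $E_\perp$. By Lemma 2(ii) and Cauchy–Schwarz, $Y$ is therefore bounded in $L^\lambda$ under both expectations. Lemma 2(i) gives (12).

If $D(e,f)<r+1$, then *both* endpoints of $f$ lie within $r+1$ of $e$. There are at most $C(1+r)^{2\nu}$ such dyads. The sum in (11) is thus at most $C\sum_{r\ge0}(1+r)^{2\nu-\tau}<\infty$.

*(iii) Averages.* With $c_e=1/M_n$, inequality (3) gives variance $O(1/n)$. The mean tends to $E_\perp v$ by Lemma 2(ii), since only $O(n)$ dyads are shorter than any fixed length. ∎

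### B.3 Quadratic forms and the central limit theorem

In this subsection, $g\in L^{4\lambda}(F)$ is centered and $\Omega_g=\sum_hEg_0g_h$. The series converges absolutely by Lemma 1(i).

**Lemma 3 (Quadratic forms).** *Let $\kappa_{ij}$, for $i,j\in\Lambda_n$, be deterministic and uniformly bounded. Suppose that $\sum_{i,j}|\kappa_{ij}|=o(n^2)$ and that (6) holds. Then $n^{-1}\sum_{i,j}\kappa_{ij}g_ig_j\to\Omega_g$ in $L^2$.*

*Proof.* The mean is $\sum_h(n^{-1}\sum_i\kappa_{i,i+h})Eg_0g_h$, which tends to $\Omega_g$ by dominated convergence. For the terms with $i=j$, apply Lemma 1(i) to $g^2$. For the others, apply Lemma 1(ii) to the canonical kernel $g(z)g(z')\in\mathcal K_{2\lambda}$. The variance is then at most $Cn^{-2}\sum_{i,j}\kappa_{ij}^2\to0$. ∎

**Lemma 4 (Central limit theorem).** *We have $S=n^{-1/2}\sum_ig_i\Rightarrow N(0,\Omega_g)$. By Cramér–Wold, the same holds for vector-valued $g$.*

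*Proof.* Put
$$R=n^{1/(5\nu)},\qquad S_i=n^{-1/2}\sum_{j\in\Lambda_n:\,|j-i|\le R}g_j,\qquad \psi_n(t)=Ee^{\iota tS}.$$
Insert the expansion
$$e^{\iota tS}=e^{\iota t(S-S_i)}+\iota tS_ie^{\iota tS}+O(t^2S_i^2)$$
into $\psi_n'(t)=\iota n^{-1/2}\sum_iE[g_ie^{\iota tS}]$. We consider the three resulting terms, for $t$ in a bounded interval.

- The sum $S-S_i$ involves at most $n$ sites, all farther than $R$ from $i$. Since $Eg_i=0$, Lemma 2(i) bounds the first term by $Cn^{3/2}R^{-\tau}\le Cn^{-1/10}$.
- The second term is $-tE[e^{\iota tS}\,n^{-1}\sum_{|i-j|\le R}g_ig_j]$. By Lemma 3 with $\kappa_{ij}=\mathbf 1\{|i-j|\le R\}$, it equals $-t\Omega_g\psi_n(t)+o(1)$.
- Hölder's and Minkowski's inequalities give $E[|g_i|S_i^2]\le CR^{2\nu}/n$. The third term is thus at most $CR^{2\nu}n^{-1/2}=Cn^{-1/10}$.

Hence the derivative of $e^{t^2\Omega_g/2}\psi_n(t)$ tends to zero locally uniformly. Since $\psi_n(0)=1$, we conclude that $\psi_n(t)\to e^{-t^2\Omega_g/2}$. ∎
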